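# Partial Pivoting on Random Sketches: Stability and Prior Error Bounds for Every Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

LU with partial pivoting (LUPP) on a Gaussian sketch is among the fastest ways to select a column skeleton of a matrix. Its success is usually attributed to the average-case stability of Gaussian elimination. However, the average-case theorems assume independent entries, and the entries of a sketch can be arbitrarily correlated. This work provides guarantees for every input matrix. We show that the largest residual column norm after $t$ steps, divided by $\sqrt{t+1}$, is nonincreasing up to a subpolynomial factor with high probability. Consequently, for every invertible $B\in\mathbb R^{n\times n}$, the growth factor of LUPP on $B\Omega$ is at most $n^{1/2+o(1)}$ for Gaussian $\Omega$ and at most $n^{1+o(1)}$ for Haar orthogonal $\Omega$. Both exponents are optimal, and neither bound involves the conditioning of $B$. We also determine how much oversampling skeleton selection needs. With $k+p$ columns, the worst-case suboptimality against the best rank-$k$ approximation is $\exp\big(\Theta(k\log(p+2)/(p+1))\big)$ up to polynomial factors. It is therefore polynomial exactly when $p=\Omega(k)$.

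## 1 Introduction

An interpolative decomposition (ID) approximates $A\in\mathbb R^{m\times n}$ by linear combinations of $l$ of its own columns. Dong and Martinsson [1, Chapter 2], [2] proposed to find these columns by forming a Gaussian sketch $X=\Gamma A\in\mathbb R^{l\times n}$ and running LUPP on $X^\top$. In their experiments, this is as accurate as column-pivoted QR on the sketch and considerably faster.

Their error bound is a posterior one. It involves $X_1^{-1}X_2$, where $X_1$ holds the pivot columns of $X$ and $X_2$ holds the others. Partial pivoting only bounds the entries of this matrix by $2^{l-1}$. To obtain a prior estimate, they assume that sketching reduces this bound to $O(l)$, by analogy with the experiments of Trefethen and Schreiber [3] on random matrices. Yet the rows of $X$ have covariance $A^\top A$, which is arbitrary and, in low-rank approximation, nearly or exactly singular. This leaves the question:

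> *Does random mixing make partial pivoting reliable on every input matrix?*

For stability, we show that it does. For the quality of the skeleton, it does if and only if the oversampling is proportional to the target rank or larger.

### 1.1 Our Contributions

**Matrix-agnostic stability.** Let $\rho_t$ be the largest column norm of the residual after $t$ pivots. Theorem 3.1 shows that, for every $A$, with high probability,
$$\frac{\rho_\tau}{\sqrt{\tau+1}}\le n^{o(1)}\,\frac{\rho_t}{\sqrt{t+1}}\qquad\text{for all } t\le\tau .$$
It follows that the square-root law for the growth factor holds for Gaussian matrices with independent columns of any common covariance (Corollary 3.2). It also follows that one random rotation gives LUPP nearly linear growth on every matrix.

**Prior error bounds.** Theorem 4.1 bounds the ID error by the best rank-$k$ error, with no hypothesis on $A$ and no change to the algorithm. The bound also covers the inexpensive interpolation matrix $X_1^{-1}X$ computed from the sketch.

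**The price of oversampling.** Theorem 4.2 shows that the dependence on oversampling in Theorem 4.1 is optimal up to a constant in the exponent. The same example shows that the $O(l)$ hypothesis on $X_1^{-1}X_2$ fails for some inputs, with probability arbitrarily close to one.

### 1.2 Related Work

**Growth factors.** Wilkinson [4] proved a quasi-polynomial bound for complete pivoting. Shah and Urschel [5] showed that quasi-polynomial growth does occur under complete and rook pivoting, and that randomized partial pivoting can have exponential growth.

For matrices with i.i.d. Gaussian entries, Huang and Tikhomirov [6] proved polynomial growth under partial pivoting. Urschel [7] recently obtained the square-root law conjectured by Trefethen (see also [8]). Spielman and Yu [9] showed that larger growth still has at least inverse quasi-polynomial probability.

Urschel's theorem is the closest result to ours. It corresponds to $B=I$ and Gaussian $\Omega$ in Corollary 3.2, and we claim no novelty for that case. A smoothed analysis, such as the one in [7], can be applied to $B\Omega$ by splitting off independent noise of size $\sigma_{\min}(B)$. That route introduces the condition number, and it says nothing about a sketch with singular covariance. Random multipliers have also been analyzed for elimination *without* pivoting [7, 10], where the elimination order does not depend on the multiplier.

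**Skeleton selection.** Strong rank-revealing QR [11] has polynomial guarantees, also when applied to a sketch [12], at the cost of additional column exchanges. Gilles [13] derives convergence rates for approximately greedy pivoting and notes that sketch-based methods are not directly covered. Divan and Gilles [14] analyze a variant that samples each pivot using a fresh block of the sketch. To our knowledge, no polynomial prior bound for general $A$ was available for the algorithm of [2].

**Techniques.** We use three ideas from earlier work. Intermediate singular values concentrate well enough to survive a union bound over all pivot sets [6]. Hadamard's inequality controls products of pivots [4]. Determinants relate greedy pivots to best approximation errors [13, 15]. The dependence on $A$ is removed by a two-sided comparison of oblique and orthogonal residuals, which lets us propagate a large residual backward in time.

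Section 2 sets up the elimination process. Section 3 proves the stability results, and Section 4 proves the upper and lower error bounds. Appendix A contains three technical lemmas. All results concern exact arithmetic.

## 2 Problem Setup

### 2.1 Notation

We use MATLAB notation for submatrices. The letters $c,C$ denote positive absolute constants that may change between occurrences. Singular values are listed in nonincreasing order and extended by zeros. For a matrix $M$, define
$$\rho(M)=\max_j\|M(:,j)\|_2,\qquad \mu_q(M)=\max_{|T|=q}\sigma_q(M(:,T)),\qquad d_k(M)=\min_{\operatorname{rank}(M')\le k}\rho(M-M'),$$
with $\mu_q(M)=0$ if $M$ has fewer than $q$ columns. Then $\mu_1=\rho$, the quantity $\mu_q$ is nonincreasing in $q$, and $d_k(M)\le\sigma_{k+1}(M)$.

We use Weyl's inequalities. If $\operatorname{rank}(M-M')\le r$, then $\sigma_i(M')\ge\sigma_{i+r}(M)$. If $F$ has $r$ columns and $G$ is $r\times r$, then, whenever the indices lie in $[1,r]$,
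$$\sigma_{i+j-1}(FG)\le\sigma_i(F)\sigma_j(G),\qquad \sigma_{i+j-r}(FG)\ge\sigma_i(F)\sigma_j(G).\tag{2.1}$$

For an invertible $r\times r$ matrix $F$, let
$$\pi_k(F)=\prod_{i=k+1}^r\sigma_i(F)=\frac{|\det F|}{\sigma_1(F)\cdots\sigma_k(F)} .$$
The denominator is submultiplicative, so $\pi_k(FG)\ge\pi_k(F)\pi_k(G)$.

### 2.2 LUPP on Sketches

**Algorithm 1** (Randomized LUPP skeleton selection [2]).

*Input:* $A\in\mathbb R^{m\times n}$ and $1\le l<\operatorname{rank}(A)$.

1. Draw $\Gamma\in\mathbb R^{l\times m}$ with i.i.d. standard Gaussian entries, and form $X=\Gamma A$.
2. Run LUPP on $X^\top$, and let $J=(j_1,\dots,j_l)$ be the pivots.
3. Return $A_J=A(:,J)$ and the interpolation matrix $X_1^{-1}X$, where $X_1=X(:,J)$.

Ties are broken by a fixed rule depending only on the tied indices and the earlier pivots.

We express the elimination in terms of $A$. Let $g_1^\top,\dots,g_l^\top$ be the rows of $\Gamma$, and let $g_{l+1}$ be one more independent Gaussian vector. Starting from $R_0=A$, define for $1\le t\le l+1$
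$$j_t\in\arg\max_j|g_t^\top R_{t-1}(:,j)|,\qquad r_t=R_{t-1}(:,j_t),\qquad w_t^\top=\frac{g_t^\top R_{t-1}}{g_t^\top r_t},\qquad R_t=R_{t-1}-r_tw_t^\top .$$
Write $u_t=|g_t^\top r_t|$ for the pivot magnitude and $\rho_t=\rho(R_t)$. Since $\operatorname{rank}(A)>l$, all $u_t$ are positive almost surely.

By induction, $g_i^\top R_t=0$ and $R_t(:,j_i)=0$ for $i\le t$. The remaining entries of $\Gamma R_t$ form the Schur complement after $t$ steps of LUPP. Since $\|w_t\|_\infty=1$,
$$\rho_t\le2\rho_{t-1}.\tag{2.2}$$
Multiplying $\Gamma$ on the left by an invertible lower triangular matrix only rescales each $g_t^\top R_{t-1}$. It therefore changes neither the pivot indices nor the residuals.

### 2.3 Oblique and Orthogonal Residuals

For $s<t$, let $J_{s,t}=(j_{s+1},\dots,j_t)$, and let $\Gamma_{s,t}$ have rows $g_{s+1}^\top,\dots,g_t^\top$. From $R_s=R_t+\sum_{i=s+1}^tr_iw_i^\top$ we get
$$X_{s,t}:=\Gamma_{s,t}R_s(:,J_{s,t})=LU,\qquad L(i,i')=g_i^\top r_{i'},\quad U(i,i')=w_i(j_{i'}),\tag{2.3}$$
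where $s<i,i'\le t$. Here $L$ is lower triangular with diagonal entries $\pm u_i$, and $U$ is unit upper triangular with entries in $[-1,1]$.

The columns of $R_s-R_t$ lie in the range of $R_s(:,J_{s,t})$, and $\Gamma_{s,t}R_t=0$. Hence
$$R_t=R_s-R_s(:,J_{s,t})\,X_{s,t}^{-1}\,\Gamma_{s,t}R_s .\tag{2.4}$$
In particular, $R_l=A-A_JX_1^{-1}X$ is the error of Algorithm 1.

Thus $R_t$ is an oblique projection of $R_s$. Let $\Pi_{s,t}$ be the orthogonal projector onto the range of $R_s(:,J_{s,t})$, and define the orthogonal residual
$$Y_{s,t}=(I-\Pi_{s,t})R_s=(I-\Pi_{s,t})R_t,\qquad Y_{s,s}=R_s .$$
Both $R_t$ and $Y_{s,t}$ differ from $R_s$ by a matrix of rank at most $t-s$. The ranges of the projectors increase with $t$, so
$$\mu_q(Y_{s,t})\text{ is nonincreasing in both } q \text{ and } t,\qquad\text{and}\qquad\rho_t\ge\mu_1(Y_{s,t}).\tag{2.5}$$

## 3 Matrix-agnostic Stability

For $\delta\in(0,1/2]$ and a sufficiently large absolute constant $C$, set
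$$K=\exp\Big(C\sqrt{\log(l/\delta)}+C\big(\log\log(n/\delta)\big)^2\Big).$$
When $n$ and $1/\delta$ are polynomial in $l$, we have $K=l^{o(1)}$.

**Theorem 3.1** (Near-monotonicity of residuals). *For every $A\in\mathbb R^{m\times n}$ and $1\le l<\operatorname{rank}(A)$, with probability at least $1-\delta$,*
$$\rho_\tau\le K\sqrt{\frac{\tau+1}{t+1}}\;\rho_t\qquad\text{for all }0\le t\le\tau\le l .$$

The growth factor $\operatorname{gr}(M)$ is the largest magnitude of an entry of $M$ or of a Schur complement formed by LUPP, divided by $\max_{i,j}|M(i,j)|$.

**Corollary 3.2** (Growth after random mixing). *Let $B\in\mathbb R^{n\times n}$ be invertible, with $n\ge2$. With probability at least $1-\delta$,*
$$\operatorname{gr}(B\Omega)\le e^{C\sqrt{\log(n/\delta)}}\cdot\begin{cases}\sqrt n&\text{if }\Omega\text{ is standard Gaussian},\\ n&\text{if }\Omega\text{ is Haar orthogonal}.\end{cases}$$

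For example, in the Gaussian case $\mathbb P[\operatorname{gr}(B\Omega)>n^{1/2+\epsilon}]\le 2n\,e^{-c\epsilon^2\log^2n}$ for every $\epsilon>0$. This decays faster than any power of $n$, uniformly in $B$.

The proof runs backward in time. Suppose the residual is large throughout a short interval. Then the columns selected in that interval contain a large subset whose smallest singular value is large. The orthogonal residuals of these columns can only be larger at earlier times. This forces the oblique residual to be large throughout a much longer interval. The interval length grows from $N$ to $N^{5/4}$ at a polylogarithmic cost, so $O(\log\log l)$ rounds suffice.

### 3.1 Estimates that Hold on All Intervals

Let $\lambda_0=C_0\log(l/\delta)$ and $\lambda=\lceil C_0\log(n/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant. Then $\lambda\ge\lambda_0$, and $\lambda$ may be assumed to exceed any fixed absolute constant.

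**Lemma 3.3.** *With probability at least $1-\delta$, the following hold for all $0\le s<t\le l+1$, with $h=t-s$.*

*(i) $|g_t^\top R_s(:,j)|\le\sqrt\lambda\,\rho_s$ for all $j$.*

*(ii) $\prod_{i=s+1}^t(u_i/\rho_{i-1})\ge e^{-2h-\lambda_0}$.*

*(iii) $\sigma_i(X_{s,t})\le\sqrt{h\lambda}\;\sigma_i(R_s(:,J_{s,t}))$ for all $i$.*

*(iv) For every integer $q$ with $\sqrt{h\lambda}\le q\le h/8$,*
$$\mu_q(R_t)\ge c\sqrt{h/q}\;\mu_{8q}(Y_{s,t}),\tag{3.1}$$
$$\mu_{8q}(R_t)\le C\sqrt{h/q}\;\mu_q(Y_{s,t}).\tag{3.2}$$

*Proof.* There are at most $\min\{3l^2,n^2\}$ pairs $(s,t)$. For each pair we condition on $g_1,\dots,g_s$, which fixes $R_s$ and leaves $\Gamma_{s,t}$ standard Gaussian.

(i) By the Gaussian tail bound, the total failure probability is at most $2n^3e^{-\lambda/2}$.

(ii) Let $\xi_i$ be the inner product of $g_i$ with a longest column of $R_{i-1}$, normalized to unit length. The $\xi_i$ are i.i.d. standard Gaussian, and $u_i\ge|\xi_i|\rho_{i-1}$. The density of $|\xi_i|$ is at most one, so $\mathbb E\min\{1,|\xi_i|\}^{-1/2}\le2$. Markov's inequality gives, for $y\ge0$,
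$$\mathbb P\Big[\prod_{i=s+1}^t\min\{1,u_i/\rho_{i-1}\}<e^{-2h-y}\Big]\le e^{-y/2}.\tag{3.3}$$
The total failure probability is at most $3l^2e^{-\lambda_0/2}$.

(iii) For a fixed set $S$ of $h$ indices, the restriction of $\Gamma_{s,t}$ to the range of $R_s(:,S)$ is a Gaussian matrix of size at most $h\times h$. Its norm exceeds $\sqrt{h\lambda}$ with probability at most $e^{-h\lambda/8}$. We take a union bound over the at most $n^h$ sets $S$ and over $(s,t)$.

(iv) Appending zero rows to $A$ changes none of the quantities involved, so assume $m\ge2n$. Fix index sets $S$ and $T$ with $|S|=h$ and $|T|=8q$, such that $R_s(:,S)$ has full column rank. Let $Q$ be an orthonormal basis of its range. Write
$$(I-QQ^\top)R_s(:,T)=VM,$$
where $[Q,V]$ has $h+8q$ orthonormal columns and $M$ is $8q\times8q$. Set
$$Z=(\Gamma_{s,t}Q)^{-1}\Gamma_{s,t}V .$$

The matrix $\Gamma_{s,t}[Q,V]$ is standard Gaussian. Its kernel, which is the range of $[-Z;I]$, is therefore a uniformly random subspace of dimension $8q$. The range of a standard Gaussian matrix $[G_1;G_2]$, with $G_1\in\mathbb R^{h\times8q}$ and $G_2\in\mathbb R^{8q\times8q}$, has the same law. Hence $-Z$ has the law of $G_1G_2^{-1}$. By (2.1),
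$$\frac{\sigma_{6q}(G_1)}{\sigma_{2q}(G_2)}\le\sigma_{4q}(G_1G_2^{-1})\le\frac{\sigma_{2q}(G_1)}{\sigma_{6q}(G_2)} .$$
Lemma A.2 now gives
$$c\sqrt{h/q}\le\sigma_{4q}(Z)\le C\sqrt{h/q},\tag{3.4}$$
except with probability $4e^{-q^2/256}\le4e^{-h\lambda/256}$. There are at most $n^{2h}$ pairs $(S,T)$ for each of at most $n^3$ triples $(s,t,q)$. For large $C_0$, (3.4) thus holds for all of them with probability at least $1-\delta/4$.

On this event take $S=J_{s,t}$. By (2.4),
$$Y_{s,t}(:,T)=VM,\qquad R_t(:,T)=(V-QZ)M .$$
The singular values of $V-QZ$ are $\sqrt{1+\sigma_i(Z)^2}$. Since $h\ge q$, (2.1) and (3.4) give, for every $T$ of size $8q$,
$$\sigma_{4q}(R_t(:,T))\ge c\sqrt{h/q}\;\sigma_{8q}(Y_{s,t}(:,T)),\qquad \sigma_{8q}(R_t(:,T))\le C\sqrt{h/q}\;\sigma_{4q}(Y_{s,t}(:,T)).$$
By Lemma A.1, $\sigma_{4q}(F(:,T))\le\sqrt8\,\mu_q(F)$ for any matrix $F$. Maximizing over $T$ proves (3.1) and (3.2).

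For large $C_0$, each of (i)–(iii) also fails with probability at most $\delta/4$. ∎

### 3.2 Backward Propagation

The next three lemmas are deterministic consequences of the event in Lemma 3.3. The first passes from large residuals to large singular values.

**Lemma 3.4.** *If $q\ge1$ is an integer and $s+\lambda q\le l$, then*
$$\sqrt q\,\mu_q(R_s)\ge c\lambda^{-3/2}\min_{s\le i<s+\lambda q}\rho_i .$$

*Proof.* Let $\Phi$ be the minimum, $h=\lambda q$ and $t=s+h$. Write (2.3) as $X_{s,t}=L'DU$ with $D=\operatorname{diag}(\rho_s,\dots,\rho_{t-1})$.

By (ii), $|\det L'|\ge e^{-3h}$. By (i), the entries of $L'$ have magnitude at most $\sqrt\lambda$. Since $\lambda\le h\le n$,
$$\|L'\|_2\|U\|_2\le h^2\sqrt\lambda\le n^3\le e^{\lambda/4}.$$
Therefore
$$\sigma_{4q}(X_{s,t})^{h-4q}\ge\pi_{4q}(X_{s,t})\ge\frac{|\det L'|\;\Phi^{h-4q}}{(\|L'\|_2\|U\|_2)^{4q}}\ge e^{-4h}\,\Phi^{h-4q}.$$
As $h-4q\ge h/2$, we obtain $\sigma_{4q}(X_{s,t})\ge e^{-8}\Phi$. By (iii), $\sigma_{4q}(R_s(:,J_{s,t}))\ge e^{-8}\Phi/(\lambda\sqrt q)$. Lemma A.1 with $|T|=\lambda q$ finishes the proof. ∎

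The second lemma goes in the opposite direction. It recovers the square-root factor lost in Lemma 3.4, and this cancellation is responsible for the optimal exponent.

**Lemma 3.5.** *For integers $1\le r\le t\le l$,*
$$\rho_t\ge\lambda^{-C}\sqrt r\;\mu_{2r}(R_{t-r}).$$

*Proof.* Fix $t$ and put $\psi(r)=\sqrt r\,\mu_{2r}(R_{t-r})$. We may assume $\psi(r)>0$. Let $s=t-r$, and let $T$ attain $\mu_{2r}(R_s)$.

Suppose first that $r\le\lambda^3$. Since $R_t-R_s$ has rank at most $r$, we have $\sigma_r(R_t(:,T))\ge\mu_{2r}(R_s)$. Hence
$$\rho_t\ge\frac{\|R_t(:,T)\|_F}{\sqrt{2r}}\ge\frac{\mu_{2r}(R_s)}{\sqrt2}\ge\frac{\psi(r)}{\sqrt{2\lambda^3}} .$$

Now suppose that $r>\lambda^3$. Put $r'=\lceil r^{2/3}\rceil$, $h=r-r'\ge r/2$ and $Y=Y_{s,t-r'}$. Again $\sigma_r(Y(:,T))\ge\mu_{2r}(R_s)$, so Lemma A.1 gives $\mu_{\lfloor r/4\rfloor}(Y)\ge c\,\mu_{2r}(R_s)$. The integer $q=2r'$ satisfies
$$q^2\ge r^{4/3}\ge h\lambda,\qquad 8q\le\lfloor r/4\rfloor\le h .$$
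Thus (3.1) applies and yields $\psi(r')\ge c\,\psi(r)$.

After $O(\log\log n)=O(\log\lambda)$ replacements of $r$ by $r'$ we reach the first case. The accumulated constants cost a factor $\lambda^{-C}$. ∎

**Lemma 3.6.** *Let $s\ge0$, $h\ge\lambda^{12}$ and $N\ge h^{2/3}$ be integers with $s+h+N\le l$. Then*
$$\rho_t\ge\lambda^{-C}\sqrt{\frac{t-s+1}{h}}\;\min_{s+h\le i\le s+h+N}\rho_i\qquad\text{for all }s\le t\le s+h .$$

*Proof.* Let $\Phi$ be the minimum and $q=16\lceil\sqrt{h\lambda}\rceil$. The hypotheses give $\sqrt{h\lambda}\le q\le h/8$ and $8q\lambda\le N$. Apply (3.2), and then Lemma 3.4 at time $s+h$ with $8q$ in place of $q$:
$$y:=\mu_q(Y_{s,s+h})\ge c\sqrt{q/h}\;\mu_{8q}(R_{s+h})\ge c\lambda^{-3/2}\Phi/\sqrt h .$$
Let $x=t-s$. It remains to show that $\rho_t\ge\lambda^{-C}\sqrt{x+1}\,y$. For $x\le\lambda^2$, this follows from (2.5), which gives $\rho_t\ge y$.

For $x>\lambda^2$, set $r=\lceil\sqrt{x\lambda}\rceil$. Then $r\le x/32$ and $16r\le q$. The interval from $s$ to $t-r$ has length between $x/2$ and $x$, so (3.1) applies to it with $2r$ in place of $q$. Together with (2.5), this gives
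$$\sqrt r\,\mu_{2r}(R_{t-r})\ge c\sqrt x\;\mu_{16r}(Y_{s,t-r})\ge c\sqrt x\,y .$$
Lemma 3.5 completes the proof. ∎

### 3.3 Proofs of the Stability Guarantees

*Proof of Theorem 3.1.* We work on the event in Lemma 3.3. Fix $\tau$ and define the nonincreasing function
$$f(N)=\min\{\rho_i:\max\{0,\tau-N\}\le i\le\tau\}.$$

**Short intervals.** By (2.2), $f(N_0)\ge2^{-N_0}\rho_\tau$ for $N_0=\lceil\sqrt{\lambda_0}\rceil$.

**Polylogarithmic intervals.** We claim that, for every integer $N\ge1$,
$$f(N)\le2e^4N\lambda\,e^{\lambda_0/N}f(2N).\tag{3.5}$$
Let $s$ be a time attaining $f(2N)$, and let $h=\tau-s\le 2N$. If $h\le N$, the claim is immediate. Otherwise, (ii), Hadamard's inequality and (i) give
$$e^{-2h-\lambda_0}\rho_s^{\,h-N}f(N)^N\le\prod_{i=s+1}^{\tau}u_i=|\det X_{s,\tau}|\le\big(\sqrt{h\lambda}\,\rho_s\big)^h ,$$
which implies (3.5).

Starting from $N_0$, we double $N$ until it reaches $\lambda^{13}$. This takes $O(\log\lambda)$ steps, and the exponents $\lambda_0/N$ sum to at most $2\sqrt{\lambda_0}$. Hence
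$$f(\lambda^{13})\ge\exp\big(-C\sqrt{\lambda_0}-C\log^2\lambda\big)\,\rho_\tau .\tag{3.6}$$
This proves the theorem when $\tau\le\lambda^{13}$, so assume $\tau>\lambda^{13}$.

**Long intervals.** Suppose $\lambda^{13}\le N<\tau^{2/3}$. Put $h=2\lceil N^{5/4}\rceil$ and $s=\tau-N-h$. Then $s\ge0$, $h\ge\lambda^{12}$ and $N\ge h^{2/3}$. Lemma 3.6, used for $t\ge s+h/2$, gives
$$f(N+h/2)\ge\lambda^{-C}f(N).$$
Starting from $N=\lambda^{13}$, at most $O(\log\log\tau)=O(\log\lambda)$ such steps reach $N\ge\tau^{2/3}$. Thus the lower bound in (3.6), with a larger $C$, also holds for $f(N_*)$, where $N_*=\lceil\tau^{2/3}\rceil$.

**The whole interval.** For $t\ge\tau-N_*$ we have $\rho_t\ge f(N_*)$. For smaller $t$, Lemma 3.6 with $s=0$, $h=\tau-N_*$ and $N=N_*$ gives
$$\rho_t\ge\lambda^{-C}\sqrt{(t+1)/(\tau+1)}\;f(N_*).$$
In both cases the total loss is at most $K$. ∎

*Proof of Corollary 3.2.* Take $A=B^\top$ and $l=n-1$. Then $K\le e^{C\sqrt{\log(n/\delta)}}$, and Theorem 3.1 gives $\rho_t\le K\sqrt n\,\rho_0$ for all $t\le n-1$.

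In the Gaussian case, let $g_1,\dots,g_n$ be the columns of $\Omega$. By Lemma 3.3(i), every entry of $B\Omega$ and of its Schur complements has magnitude at most $K\sqrt{n\lambda}\,\rho_0$. A longest row of $B$ produces $n$ independent $\mathcal N(0,\rho_0^2)$ entries of $B\Omega$. One of them has magnitude at least $\delta^{1/n}\rho_0$, except with probability $\delta$. This proves the bound when $n\ge\sqrt{\log(1/\delta)}$, after replacing $\delta$ by $\delta/2$. For smaller $n$, the deterministic bound $2^{n-1}$ suffices.

In the Haar case, generate the columns $\omega_i$ of $\Omega$ by applying Gram–Schmidt to $g_1,\dots,g_n$. By Section 2.2, the residuals are unchanged. The Schur complement entries satisfy $|\omega_i^\top R_t(:,j)|\le\rho_t\le K\sqrt n\,\rho_0$, while $B\Omega$ has an entry of magnitude at least $\rho_0/\sqrt n$. ∎

**Remark 3.1** (Tightness). For $A=I_n$ with $n\ge2l$, Lemma 3.5 gives $\rho_l\ge\lambda^{-C}\sqrt l$, whereas $\rho_0=1$. The square root in Theorem 3.1 is therefore necessary. Since $u_{l+1}\ge|\xi_{l+1}|\rho_l$, taking $l=\lfloor n/2\rfloor$ shows that the Gaussian exponent in Corollary 3.2 is optimal. The Haar exponent is also optimal, since a Haar orthogonal matrix has growth at least $cn/\log n$ with high probability under any pivoting strategy [16].

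## 4 Prior Error Bounds under Oversampling

We now fix a target rank $k$ and select $l=k+p$ columns.

**Theorem 4.1** (Error of randomized LUPP). *Let $A\in\mathbb R^{m\times n}$ and $k,p\ge0$, with $1\le l=k+p<\operatorname{rank}(A)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\rho\big(A-A_JX_1^{-1}X\big)\le\phi\;d_k(A),\qquad\phi=K\sqrt{l+1}\;\big(C(p+1)\big)^{k/(p+1)}\,\delta^{-C/(p+1)} .$$
*In particular,*
$$\|A-A_JA_J^\dagger A\|_F\le\|A-A_JX_1^{-1}X\|_F\le\phi\sqrt{n-l}\;\sigma_{k+1}(A).$$

Three regimes are of interest.

1. For $p\ge\epsilon k$, with $\epsilon$ and $\delta$ fixed, the suboptimality is polynomial for every matrix.
2. For $p\ge k\log(k+1)+\log(1/\delta)$, it is $O\big(K\sqrt{l(n-l)}\big)$. Up to $K$ and the oversampling, this is the factor guaranteed by strong rank-revealing QR [11].
3. If $d_k(A)\le k^{-\alpha}$ for all $k\ge1$ and $n$ is polynomial in $l$, the choice $k=\lfloor l/\log l\rfloor$ gives $\rho_l\le l^{1/2-\alpha+o(1)}$ with high probability.

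By Remark 3.1, the factor $\sqrt l$ is unavoidable, up to logarithms, for the sketched interpolation matrix. This is consistent with the loss of accuracy reported for that matrix in [17].

*Proof of Theorem 4.1.* Put $N=l+1$, $P=p+1$ and $x=\log(1/\delta)$. We bound $\pi_k(X_{0,N})$, a product of $P$ singular values, from both sides.

**Upper bound.** Fix $E$ with $\operatorname{rank}(A-E)\le k$ and $\rho(E)=d_k(A)$. Except with probability $\delta$, every entry of $\Gamma_{0,N}E$ has magnitude at most $\sqrt\lambda\,d_k(A)$. Then $X_{0,N}$ is within Frobenius distance $N\sqrt\lambda\,d_k(A)$ of a matrix of rank at most $k$. The Eckart–Young theorem and the AM–GM inequality give
$$\pi_k(X_{0,N})^{1/P}\le N\sqrt{\lambda/P}\;d_k(A).\tag{4.1}$$

**Lower bound.** Let $v_i=\max\{u_i,\rho_{i-1}\}$. Write (2.3) as $X_{0,N}=L'DU$ with $D=\operatorname{diag}(v_1,\dots,v_N)$. We treat the three factors in turn.

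By Theorem 3.1, $v_i\ge\sqrt{i/N}\,\rho_l/K$ for all $i$, except with probability $\delta$. Since $N!/N^N\ge e^{-N}$,
$$\pi_k(D)\ge e^{-N/2}(\rho_l/K)^P .$$

Next, $\sum_{a\ge1}e^{-2a/P}\le P/2$. Lemma A.3 therefore applies to $U^\top$ with $y=2N$, and
$$\pi_k(U)\ge P^{-k/2}e^{-3N}.$$

The diagonal entries of $L'$ have magnitudes $\min\{1,u_i/\rho_{i-1}\}$. By (3.3), $|\det L'|\ge e^{-2N-2x}$ except with probability $\delta$. For the remaining entries, let
$$\eta_i=\frac1P\sum_{j<i}e^{-2(i-j)/P}L'(i,j)^2 .$$
Given $g_1,\dots,g_{i-1}$, each $L'(i,j)=g_i^\top r_j/v_j$ with $j<i$ is a centered Gaussian of variance at most one. The weights in $\eta_i$ sum to at most one, so Jensen's inequality gives
$$\mathbb E\big[e^{\eta_i/4}\mid g_1,\dots,g_{i-1}\big]\le\sqrt2 .$$
By Markov's inequality, $\sum_i\eta_i\le2N+4x$ except with probability $\delta$. Lemma A.3 with $y=3N+4x$ then gives
$$\pi_k(L')\ge P^{-k/2}e^{-6N-6x}.$$

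Multiplying the three lower bounds and comparing with (4.1), we find
$$\rho_l\le K\sqrt\lambda\,\sqrt N\,\sqrt{N/P}\;P^{k/P}e^{C(N+x)/P}\,d_k(A).$$
Since $N/P=1+k/P$, this is the first claim, after enlarging the constant in $K$ and replacing $\delta$ by $\delta/4$. The second follows because $R_l$ has at most $n-l$ nonzero columns and $d_k(A)\le\sigma_{k+1}(A)$. ∎

The oversampling factor is a property of the selected columns. It persists even with the optimal interpolation matrix $A_J^\dagger A$.

**Theorem 4.2** (Necessity of oversampling). *Let $p\ge0$, $k\ge p+1$, $l=k+p$ and $\delta\in(0,1)$. There is an invertible $A\in\mathbb R^{(l+1)\times(l+1)}$ for which, with probability at least $1-\delta$,*
$$\|A-A_JA_J^\dagger A\|_2\ge\tfrac13\,(p+2)^{\lfloor k/(p+1)\rfloor/9}\;\sigma_{k+1}(A).$$
*If $p=0$, then on the same event $X_1^{-1}X_2$ has an entry of magnitude at least $\frac14(3/2)^l$.*

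This factor is superpolynomial in $k$ whenever $p=o(k)$. Together with Theorem 4.1, it shows that $p=\Omega(k)$ is necessary and sufficient for a polynomial worst-case guarantee. The construction is a graded block version of the classical triangular examples for partial pivoting (cf. [4, 18]).

*Proof of Theorem 4.2.* Let $P=p+1$ and $b=\lfloor k/P\rfloor$. For $P<36$, set $H=\frac12I_P$. For $P\ge36$, set $H=\frac23\sqrt P\,O$, where $O$ is the orthogonal discrete cosine matrix, whose entries have magnitude at most $\sqrt{2/P}$.

All entries of $H$ have magnitude less than one. Moreover, $\sigma_P(I+H)$ equals $3/2$ in the first case and is at least $\sqrt P/2$ in the second. In both cases,
$$\sigma_P\big(H(I+H)^{b-1}\big)\ge\tfrac13(P+1)^{b/9}.\tag{4.2}$$

Let $W'$ be block upper triangular with $b+1$ diagonal blocks $I_P$ and all blocks above the diagonal equal to $-H$. Back substitution shows that the upper right block of its inverse is $H(I+H)^{b-1}$. For small $\epsilon>0$, define
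$$W=\operatorname{diag}(I_{k-bP},W'),\qquad D=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^k,\epsilon^{k+1}I_P),\qquad A=DW .$$
Then $A^{-1}$ contains the submatrix $\epsilon^{-k-1}H(I+H)^{b-1}$. By (4.2),
$$\sigma_{k+1}(A)=1/\sigma_P(A^{-1})\le3\,\epsilon^{k+1}(P+1)^{-b/9}.\tag{4.3}$$

Almost surely $\Gamma_{0,k}=L_0V$, with $L_0$ invertible lower triangular and $V$ unit upper trapezoidal. Let $D_k$ be the leading $k\times k$ block of $D$. Since $L_0D_k$ is lower triangular, the first $k$ pivots are those obtained from the sketch
$$(D_k^{-1}VD)\,W\;\longrightarrow\;W(1{:}k,:)\qquad(\epsilon\to0).$$
For the limit, the pivots are $1,\dots,k$, and each is a strict maximizer. Hence, for small enough $\epsilon$, the first $k$ pivots are $1,\dots,k$ with probability at least $1-\delta/2$.

The first $k$ columns of $A$ span $e_1,\dots,e_k$. Modulo this span, column $j>k$ equals $\epsilon^{k+1}e_j$. Exactly one of these columns is not selected, so $\|A-A_JA_J^\dagger A\|_2=\epsilon^{k+1}$. Comparing with (4.3) proves the first claim.

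When $p=0$, the vector $X_1^{-1}X_2$ converges almost surely to $W(1{:}k,1{:}k)^{-1}W(1{:}k,k+1)$. The first entry of this limit is $-\frac13(3/2)^k$. Decreasing $\epsilon$ if necessary proves the second claim. ∎

**Remark 4.1** (Large coefficients versus large residuals). The identity $A_JX_1^{-1}X=A-R_l$ and Theorem 3.1 give
$$\rho(X_1^{-1}X)\le\big(1+K\sqrt{l+1}\big)\,\rho(A)/\sigma_l(A_J).$$
Thus exponentially large interpolation coefficients can arise only from a skeleton that is nearly singular relative to the scale of $A$. The residual remains controlled even then. This is why our analysis follows $R_t$ and never bounds $X_1^{-1}X_2$ directly.

## 5 Discussion

Random mixing makes partial pivoting stable on every matrix, with the same growth exponents as on purely Gaussian or Haar orthogonal matrices. The pivots also form a skeleton with polynomial suboptimality once the oversampling is proportional to the target rank, and smaller oversampling does not suffice in the worst case.

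**Limitations and future directions.** The absolute constants are large and have not been optimized. Theorems 4.1 and 4.2 leave a constant-factor gap in the exponent, and the matrices in Theorem 4.2 are severely graded. We do not know whether the weak dependence of $K$ on $n$ is necessary. Rounding errors can change the pivot sequence, so a floating-point version needs an additional argument. Finally, Lemma 3.3(iv) relies on rotational invariance. An analog of it would be the main step toward the same guarantees for sparse or trigonometric sketches.

## Appendix A Technical Lemmas

**Lemma A.1** (Restricted invertibility). *For any matrix $M$, nonempty column set $T$ and integer $q\ge1$,*
$$\mu_q(M)\ge\sqrt{q/|T|}\;\sigma_{4q}(M(:,T)).$$

*Proof.* We use the following case of the theorem of Spielman and Srivastava [19]. If $v_1,\dots,v_N\in\mathbb R^d$ satisfy $\sum_iv_iv_i^\top=I$ and $0<\theta<1$, then some $\lfloor\theta^2d\rfloor$ of them form a matrix whose smallest singular value is at least $(1-\theta)\sqrt{d/N}$.

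Assume $\sigma=\sigma_{4q}(M(:,T))>0$, and let $V$ hold the leading $4q$ right singular vectors of $M(:,T)$. Apply the theorem to the rows of $V$, with $d=4q$ and $\theta=1/2$. For $z$ supported on the resulting $q$ indices,
$$\|M(:,T)z\|_2\ge\sigma\|V^\top z\|_2\ge\sigma\sqrt{q/|T|}\,\|z\|_2 .\qquad∎$$

**Lemma A.2** (Bulk singular values). *Let $G\in\mathbb R^{a\times8q}$ be standard Gaussian, with $a\ge8q$. With probability at least $1-2e^{-qa/2048}$,*
$$\sqrt a/32\le\sigma_{6q}(G)\le\sigma_{2q}(G)\le3\sqrt a .$$

*Proof.* For a standard Gaussian $a\times b$ matrix with $a\ge b$, the expected extreme singular values lie in $[\sqrt a-\sqrt b,\sqrt a+\sqrt b]$ (see [20]). Define
$$F_+=\frac1q\sum_{i=1}^q\sigma_i(G),\qquad F_-=\frac1q\sum_{i=6q+1}^{7q}\sigma_i(G).$$
Then $\mathbb EF_+\le2\sqrt a$. Comparison with the first $7q$ columns of $G$ gives $\mathbb EF_-\ge\sqrt a-\sqrt{7q}\ge\sqrt a/16$.

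By Mirsky's inequality, both functions are $q^{-1/2}$-Lipschitz in the Frobenius norm. Gaussian concentration bounds the probability of a one-sided deviation of size $y$ by $e^{-qy^2/2}$. Take $y=\sqrt a/32$, and note that $F_-\le\sigma_{6q}(G)$ and $\sigma_{2q}(G)\le F_+$. ∎

**Lemma A.3** (Triangular matrices). *Let $M\in\mathbb R^{N\times N}$ be invertible and lower triangular, $0\le k<N$ and $P=N-k$. If $\sum_{i\ge j}e^{-2(i-j)/P}M(i,j)^2\le Py$, then*
$$\pi_k(M)\ge|\det M|\;P^{-k/2}e^{-N-y}.$$

*Proof.* Let $\Delta=\operatorname{diag}(e^{-i/P})_{i=1}^N$ and $M'=\Delta M\Delta^{-1}$. Then $\det M'=\det M$ and $\|M'\|_F^2\le Py$. Also $\sigma_i(M)\ge e^{-N/P}\sigma_i(M')$, so $\pi_k(M)\ge e^{-N}\pi_k(M')$.

For $k\ge1$, the AM–GM inequality gives
$$\sigma_1(M')\cdots\sigma_k(M')\le(Py/k)^{k/2}\le P^{k/2}e^{y}.$$
The final bound also holds for the empty product when $k=0$. Dividing $|\det M'|$ by it proves the lemma. ∎
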